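# Restricted Boltzmann machines modeling all choice phenomena at once

Claude

*Autonomous unpublished manuscript*

## Abstract

Osogami and Otsuka proved that one hidden unit of their restricted Boltzmann machine (RBM) choice model can set the strength of one similarity, attraction, or compromise effect. We determine, asymptotically, how many hidden units it takes to set all such effects at once. With $n$ items, the choice probabilities on the choice sets of size at most $s$ have $D=\sum_{r=2}^s(r-1)\binom nr$ degrees of freedom. We prove that $(1+O(n^{-1/7}))D/(2n)$ hidden units represent all positive choice probabilities exactly, uniformly in $2\le s\le n$. This matches the lower bound from counting parameters, so each hidden unit controls $(2-o(1))n$ independent quantities. For an arbitrary family of choice sets of bounded size, we determine the number of hidden units up to a constant factor and an additive $O(\log n)$.

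## 1 Introduction

How often people select an item depends on what else is offered. The best known examples are the similarity, attraction, and compromise effects, none of which the multinomial logit model can produce. Osogami and Otsuka [8] added hidden units to that model and defined a strength for each effect. Their Theorems 1–3 show that one additional hidden unit can give one effect a prescribed strength, while changing the choice rates of the other items arbitrarily little.

These theorems treat one effect at a time. A market with $n$ items has on the order of $n^3$ effects among its triples alone, and a unit added for one effect generally disturbs the others. Even without such interference, one unit per effect would use only a few of the $2n$ weights of each unit.

Our first contribution is the asymptotically exact number of hidden units needed to represent arbitrary positive choice probabilities on all choice sets of size at most $s$. This number is asymptotic to $n/4$ for $s=2$, to $n^2/6$ for $s=3$, and to $2^n/4$ for $s=n$. The representation is exact and uses finite weights. See Theorem 1.

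Our second contribution is the resulting simultaneous form of the theorems of [8]. We set the strengths of a complete independent list of similarity effects at the optimal rate of $(2-o(1))n$ strengths per hidden unit. See Theorem 2.

Our third contribution concerns an arbitrary family of choice sets, such as the family appearing in a dataset. When the sets have bounded size, the number of hidden units is governed by the densest part of the family. See Theorem 3.

Section 2 gives the definitions, Section 3 states the theorems, and Section 4 compares them with earlier work. The proofs are in the appendices.

## 2 Choice model with additional hidden units

Let $\mathcal I$ be a set of $n$ items. In the RBM choice model [8], an item $A$ is selected from a choice set $\mathcal X\subseteq\mathcal I$ with probability

$$
p(A|\mathcal X)=\frac{\lambda(A|\mathcal X)}{\sum_{J\in\mathcal X}\lambda(J|\mathcal X)},\qquad
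\lambda(A|\mathcal X)=e^{b_A}\prod_{k\in\mathcal K}\left(1+e^{T^k_{\mathcal X}+U^k_A}\right).\tag{1}
$$

Here $\mathcal K$ is the set of hidden units, unit $k$ has weights $T^k,U^k\in\mathbb R^{\mathcal I}$, and $T^k_{\mathcal X}=\sum_{J\in\mathcal X}T^k_J$. We use this notation for sums with other vectors as well. We abbreviate $\mathcal X\cup\{J\}$ and $\mathcal X\setminus\{J\}$ to $\mathcal X+J$ and $\mathcal X-J$. Constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

Let $\mathcal F$ be a family of choice sets, each with at least two items. A *target* on $\mathcal F$ assigns to every $\mathcal X\in\mathcal F$ a strictly positive probability distribution on $\mathcal X$. The targets form a set of dimension

$$
D(\mathcal F)=\sum_{\mathcal X\in\mathcal F}(|\mathcal X|-1).
$$

As in [8], we add hidden units to a given model and leave its existing parameters unchanged.

**Definition 1.** *Let $m(\mathcal F)$ be the least $m$ such that, for every RBM choice model and every target on $\mathcal F$, one can add $m$ hidden units so that the choice probabilities on $\mathcal F$ equal the target.*

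## 3 Flexibility of the RBM choice model with many hidden units

Let $\mathcal F_s$ be the family of all choice sets with $2\le|\mathcal X|\le s$. The following theorem, our main result, is proved in Appendix B.

**Theorem 1.** *For all $2\le s\le n$,*

$$
\frac{D(\mathcal F_s)}{2n}\;\le\; m(\mathcal F_s)\;\le\;\left(1+O(n^{-1/7})\right)\frac{D(\mathcal F_s)}{2n}.\tag{2}
$$

*The lower bound remains valid if targets only have to be approximated arbitrarily well.*

Allowing the biases $b_A$ to change would reduce the lower bound by less than $1/2$. Positivity of the target is necessary for exact representation, because (1) is positive. Choice probabilities with zeros are limits of targets, so the same number of units approximates them arbitrarily well.

All three strengths defined in [8] are functions of the choice probabilities. Hence any combination of similarity, attraction, and compromise strengths that occurs in some target on $\mathcal F_s$ is attained with the number of units in (2). Wherever the target agrees with the original model, the choice probabilities are preserved exactly.

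To count independent strengths, recall from [8] the strength of the similarity effect for $A,B\in\mathcal Y$ and $S\notin\mathcal Y$:

$$
\psi^{(\mathrm{sim})}_{A,B,S,\mathcal Y}=\frac{p(A|\mathcal Y)}{p(B|\mathcal Y)}\,\frac{p(B|\mathcal Y+S)}{p(A|\mathcal Y+S)}.\tag{3}
$$

These strengths satisfy identities. For example, with $S$ and $\mathcal Y$ fixed, their product around a cycle of items is one. We therefore select an independent list.

**Definition 2.** *For every $\mathcal X\in\mathcal F_s$ with $|\mathcal X|\ge3$, fix a spanning tree on $\mathcal X$. For each edge $AB$ of that tree, fix an item $S\in\mathcal X\setminus\{A,B\}$. The resulting $\nu=D(\mathcal F_s)-\binom n2$ strengths $\psi^{(\mathrm{sim})}_{A,B,S,\mathcal X-S}$ form a complete list.*

**Theorem 2.** *Let $3\le s\le n$. Consider any RBM choice model and any complete list. By adding at most $(1+O(n^{-1/7}))\,\nu/(2n)$ hidden units, we can give all $\nu$ strengths arbitrary prescribed values in $(0,\infty)$ without changing the choice probabilities on pairs. Fewer than $\nu/(2n)$ units do not suffice in general.*

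For $s=3$, this sets $2\binom n3$ strengths with about $n^2/6$ hidden units.

A general family may be dense on a few items and sparse elsewhere, in which case $D(\mathcal F)/n$ understates its difficulty. This leads to the following quantity.

**Definition 3.** *The density of $\mathcal F$ is*

$$
\rho(\mathcal F)=\max_{\emptyset\ne\mathcal J\subseteq\mathcal I}\frac{D(\{\mathcal X\in\mathcal F:\mathcal X\subseteq\mathcal J\})}{|\mathcal J|}.
$$

**Theorem 3.** *If every choice set in $\mathcal F$ has at most $s$ items, then*

$$
\frac{\rho(\mathcal F)}2\;\le\; m(\mathcal F)\;\le\;2^{s+3}\bigl(s\,\rho(\mathcal F)+4\ln(2n)\bigr)+2.
$$

For example, consider any pairs and triples such that each item occurs in at most $\Delta$ of them. Then $\rho\le\Delta$, so $O(\Delta+\log n)$ hidden units control every effect among these sets. We do not claim that the dependence on $s$ or the logarithmic term in Theorem 3 is optimal.

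## 4 Related work

The RBM choice model and the strengths are due to Osogami and Otsuka [8], who later extended the model to items with features [9]. Representation results exist for other choice models. Seshadri et al. [10] obtain their model as a second-order approximation of a general choice system. Wang et al. [12] and Zhang et al. [14] represent higher-order context effects with deep networks. Xiao and Jia [13] approximate deterministic choices with circuits of logit units. These results do not bound the size of the model (1).

The closest quantitative results concern general RBMs. After the universal approximation theorem of Le Roux and Bengio [3], Montúfar and Rauh [7] showed that $O(2^v\log v/v)$ hidden units suffice for $v$ visible bits, a logarithmic factor above the parameter count. Montúfar et al. [5] give bounds for conditional RBMs, including a lower bound by counting parameters.

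Two of these earlier constructions apply directly to (1):

- Montúfar and Morton [6] approximate any distribution supported on $m+1$ coordinate lines with $m$ binary hidden units. Treating the selected item as one variable gives about one unit per choice set, or about $2^n$ units for $s=n$.
- Theorem 11 of [7], applied separately to the log choice rate of each item, gives about $n$ units for $s=2$ and $n^2$ units for $s=3$.

Thus, for approximation, the order of magnitude in these three cases follows from earlier work. Theorem 1 improves these bounds by factors of four, four, and six, respectively. It also reaches the optimal leading constant for every $s$ and makes the representation exact. The main new ingredients are Lemmas 3 and 4, which let nearly all of the $T$ weights and nearly all of the $U$ weights of the same unit control separate quantities.

Several techniques are borrowed. The piecewise linear behavior of RBMs at large weights was studied by Cueto et al. [1]. Using the linear range of one unit to set many coefficients comes from [7], and our Lemma 2 adapts that idea. Smirnov [11] uses Brouwer's theorem to turn approximation into exact representation for belief networks, and Lemma 1 is the same argument. Splitting a matrix into strips to share overhead goes back to Lupanov [4]. The random assignment followed by repair in Lemma 5 is an instance of the standard alteration method.

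## 5 Conclusion

On the choice sets of size at most $s$, the RBM choice model represents all positive choice probabilities with asymptotically one weight per degree of freedom. This is an existence result for large $n$. It uses large weights and a fixed point, and it does not show that gradient training finds the representation. The exact value of $m(\mathcal F_s)$ and sharp constants for general families remain open.

## A Details about the construction

### A.1 Tables and their cost

An *entry* of $\mathcal F$ is a pair $(\mathcal X,A)$ with $A\in\mathcal X\in\mathcal F$. A *table* is a real function on the entries. It is *null* if it depends only on $\mathcal X$. Adding a null table to $\ln\lambda$ does not change $p$, and targets correspond bijectively to tables modulo null tables. Let $\|f\|$ be the distance from $f$ to the null tables in the maximum norm.

Write $\operatorname{sp}(x)=\ln(1+e^x)$ and $x_+=\max\{x,0\}$. A hidden unit adds the table $\operatorname{sp}(T_{\mathcal X}+U_A)$ to $\ln\lambda$, and we call this table a *unit*. Constants can be absorbed into $U$. A unit with zero weights is null, so surplus units are harmless. Our limits all follow from

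$$
0\le\operatorname{sp}(x)-x_+\le e^{-|x|}.\tag{4}
$$

A *continuous family* means an object that depends continuously on a point of a compact metric space. We suppress this point in the notation, and all limits are uniform in it.

A linear space $V$ of tables *costs at most $m$* if, for every continuous family $f$ in $V$ and every $\varepsilon>0$, there are at most $m$ units with continuously varying weights whose sum $g$ satisfies $\|f-g\|\le\varepsilon$ throughout the family. The cost of a set of entries is the cost of the space of tables that vanish outside that set.

Costs are subadditive. Indeed, a linear right inverse of the addition map $V\times V'\to V+V'$ splits a continuous family in $V+V'$ into continuous families in $V$ and $V'$.

**Lemma 1.** *If the space of all tables on $\mathcal F$ costs at most $m$, then $m(\mathcal F)\le m$.*

*Proof.* Work modulo null tables, where $\|\cdot\|$ is a norm. Let $f_0$ be the logarithm of the target minus $\ln\lambda$ of the given model. On the closed ball of radius one around $f_0$, there is a continuous map $g$ such that $g(f)$ is a sum of at most $m$ units and $\|f-g(f)\|\le1$. The map $f\mapsto f_0+f-g(f)$ sends the ball into itself. By Brouwer's theorem it has a fixed point $f$, and there $g(f)=f_0$. ∎

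A *threshold condition* is a condition $\ell(\mathcal X)>0$, where $\ell(\mathcal X)=\ell_0+\sum_{J\in\mathcal X}\ell_J$ is never zero. Requiring specified items to be present and others to be absent is a threshold condition.

**Lemma 2.** *Fix a threshold condition and a set $\mathcal H\subseteq\mathcal I$. The space of tables*

$$
\mathbf 1[\ell(\mathcal X)>0]\;\mathbf 1[A\in\mathcal H]\;(t_{\mathcal X}+u_A),\qquad t,u\in\mathbb R^{\mathcal I},
$$

*costs at most two. In particular, the set of entries of one choice set costs at most two.*

*Proof.* Consider

$$
\operatorname{sp}\bigl(M\ell(\mathcal X)+t_{\mathcal X}+u_A-M^2\mathbf 1[A\notin\mathcal H]\bigr)+\operatorname{sp}\bigl(M\ell(\mathcal X)-M^2\mathbf 1[A\in\mathcal H]\bigr).
$$

After subtraction of the null table $M\ell(\mathcal X)_+$, this converges to the desired table as $M\to\infty$. ∎

### A.2 Fitting rows and columns with the same units

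Consider matrices with finite row set $\mathcal R$ and column set $\mathcal C$. A pattern $P\subseteq\mathcal R\times\mathcal C$ is *$\kappa$-coarse* if the rows and the columns can each be partitioned into at most $\kappa$ classes so that $P$ is a union of products of classes.

**Lemma 3.** *Let $d,\kappa$ be positive integers, and let $P,P'$ be $\kappa$-coarse patterns. Suppose that $P$ has at most $d$ cells in each row and $P'$ has at most $d$ cells in each column. There is $m=d+O(\sqrt{d\kappa}+\kappa)$ with the following property. For every continuous family $F$ of matrices supported on $P\cup P'$ and every $\varepsilon>0$, there are a constant $c$ and continuous families of vectors $v^k,t^k$ such that*

$$
\Bigl|F_{AJ}+c-\sum_{k=1}^m\operatorname{sp}(v^k_A+t^k_J)\Bigr|\le\varepsilon\qquad\text{for all }(A,J)\in\mathcal R\times\mathcal C.\tag{5}
$$

*Proof.* **Separated patterns.** First suppose that, for some $\mathcal R_0\subseteq\mathcal R$ and $\mathcal C_0\subseteq\mathcal C$,

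$$
P\subseteq(\mathcal R\setminus\mathcal R_0)\times\mathcal C_0,\qquad P'\subseteq\mathcal R_0\times(\mathcal C\setminus\mathcal C_0).\tag{6}
$$

We show that $d+3\kappa+2$ terms suffice in this case.

Number the columns in $\mathcal C_0$ by $\pi(J)=1,2,\dots$, keeping the columns of each class of $P$ consecutive. A row of $P$ then has at most $d$ cells in at most $\kappa$ runs. A sequence supported on these cells can jump at no more than $d+\kappa$ places. Hence, for $A\notin\mathcal R_0$ and $J\in\mathcal C_0$,

$$
F_{AJ}=\sum_{k=1}^{d+\kappa}x^k_A\,\mathbf 1[\pi(J)>\alpha^k_A].
$$

The thresholds $\alpha^k_A\in\{\frac12,\frac32,\dots\}$ depend only on $k$ and the class of $A$. The jumps $x^k_A$ are linear in $F$, and unused terms have $x^k_A=0$.

Likewise, there is a numbering $\pi'$ of $\mathcal R_0$ such that, for $A\in\mathcal R_0$ and $J\notin\mathcal C_0$,

$$
F_{AJ}=\sum_{k=1}^{d+\kappa}y^k_J\,\mathbf 1[\pi'(A)>\beta^k_J],
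$$

where $\beta^k_J\in\{\frac12,\frac32,\dots\}$ depends only on $k$ and the class of $J$ for $P'$. Set

$$
v^k_A=\begin{cases}M\pi'(A),&A\in\mathcal R_0,\\ x^k_A-M\alpha^k_A,&A\notin\mathcal R_0,\end{cases}
\qquad
t^k_J=\begin{cases}M\pi(J),&J\in\mathcal C_0,\\ y^k_J-M\beta^k_J,&J\notin\mathcal C_0.\end{cases}
$$

Also put $\alpha^k_A=0$ on $\mathcal R_0$ and $\beta^k_J=0$ on $\mathcal C_0$. Applying (4) on each of the four blocks gives, as $M\to\infty$,

$$
\sum_{k=1}^{d+\kappa}\operatorname{sp}(v^k_A+t^k_J)=F_{AJ}+M\Lambda_{AJ}+M\Lambda'_{AJ}+o(1),
$$

where

$$
\Lambda_{AJ}=\mathbf 1[J\in\mathcal C_0]\sum_k(\pi(J)-\alpha^k_A)_+,\qquad
\Lambda'_{AJ}=\mathbf 1[A\in\mathcal R_0]\sum_k(\pi'(A)-\beta^k_J)_+.
$$

Fix $M$ so that the error is at most $\varepsilon/2$.

The matrix $\Lambda$ has at most $\kappa+1$ distinct rows. For each distinct row $g$, let $\mathcal S$ be the set of row indices at which it occurs, and add the term

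$$
\operatorname{sp}\bigl(M'-Mg_J-2M'\mathbf 1[A\notin\mathcal S]\bigr).
$$

As $M'\to\infty$, these terms sum to $M'-M\Lambda_{AJ}+o(1)$. The matrix $\Lambda'$ has at most $\kappa+1$ distinct columns and is canceled in the same way. This proves (5) under (6), with $c=2M'$.

**General patterns.** Approximations of the form (5) can be added, so we may split $F$ into pieces. Put $L=\lceil\sqrt{d/\kappa}\,\rceil$ and $d_0=\lceil d/L\rceil+\kappa$.

Distribute each column class of $P$ as evenly as possible among $L$ strips $\mathcal C_1,\dots,\mathcal C_L$. Each row of $P$ has at most $d_0$ cells in each strip. Similarly, distribute the row classes of $P'$ among strips $\mathcal R_1,\dots,\mathcal R_L$, so that each column of $P'$ has at most $d_0$ cells in each strip.

For each $l$, the patterns

$$
P\cap\bigl((\mathcal R\setminus\mathcal R_l)\times\mathcal C_l\bigr)\quad\text{and}\quad P'\cap\bigl(\mathcal R_l\times(\mathcal C\setminus\mathcal C_l)\bigr)
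$$

are $(\kappa+1)$-coarse and satisfy (6). Together they need at most $d_0+3\kappa+5$ terms.

The remaining cells lie in $\bigcup_l\mathcal R_l\times\mathcal C_l$. The remainder of $P$ is $\kappa L$-coarse and has at most $d_0$ cells per row. It satisfies (6) with $\mathcal R_0=\emptyset$, $\mathcal C_0=\mathcal C$, and an empty second pattern. The remainder of $P'$ is treated symmetrically. The total number of terms is at most

$$
L(d_0+3\kappa+5)+2(d_0+3\kappa L+2)=d+O(d/L+\kappa L)=d+O(\sqrt{d\kappa}+\kappa).\qquad∎
$$

### A.3 Placing a matrix among the choice sets

In this subsection and the next, the family consists of all choice sets of one size $r\ge2$.

A *chart* consists of a set $\mathcal Z$ of $r-2$ items and two distinct items $B,C\notin\mathcal Z$. Write $\mathcal W=\mathcal Z+B+C$ and $\mathcal E=\mathcal I\setminus\mathcal W$. The rows and the columns of the chart are both indexed by $\mathcal Z\cup\mathcal E$. Define

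$$
\mathcal Y_J=\begin{cases}\mathcal Z+J,&J\in\mathcal E,\\ \mathcal W-J,&J\in\mathcal Z,\end{cases}
\qquad\qquad \mathcal X_J=\mathcal Z+B+J\quad(J\in\mathcal E).
$$

A cell $(A,J)$ is *valid* if $A\ne J$ and at least one of $A,J$ lies in $\mathcal E$. The entry of a valid cell is

$$
(\mathcal Y_J+A,\,A)\ \text{ if }A\in\mathcal E,\qquad(\mathcal X_J,\,A)\ \text{ if }A\in\mathcal Z.
$$

Distinct valid cells have distinct entries.

The *border* of the chart consists of all entries of $\mathcal W$, together with $(\mathcal Z+S+J,S)$ and $(\mathcal Z+S+J,J)$ for $S\in\{B,C\}$ and $J\in\mathcal E$. It contains no entry of a valid cell. The definitions give two facts.

- **(F1)** For any column $J$ and any $A\notin\mathcal Y_J$, the entry $(\mathcal Y_J+A,A)$ is the entry of the cell $(A,J)$ if $A\in\mathcal E$, and lies in the border otherwise.
- **(F2)** For $J\in\mathcal E$ and $A\in\mathcal X_J$, the entry $(\mathcal X_J,A)$ is the entry of the cell $(A,J)$ if $A\in\mathcal Z$, and lies in the border otherwise.

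**Lemma 4.** *Let $P,P'$ be patterns in a chart that satisfy the hypotheses of Lemma 3. The border and the entries of the valid cells of $P\cup P'$ together cost at most $d+O(\sqrt{d\kappa}+\kappa)$.*

*Proof.* Let $V_0$ be spanned by the tables supported on the border and by the indicator of the set of entries of all valid cells. Eight applications of Lemma 2 show that $V_0$ costs at most 16:

| Condition on $\mathcal X$ | $\mathcal H$ | Tables obtained |
|---|---|---|
| $\mathcal X\cap\mathcal W=\mathcal Z$ | $\mathcal E$ | constant on valid cells in $\mathcal E\times\mathcal E$ |
| contains $B,C$ and misses at most one item of $\mathcal Z$ | $\mathcal E$ | constant on cells in $\mathcal E\times\mathcal Z$ |
| $\mathcal X\cap\mathcal W=\mathcal Z+B$ | $\mathcal Z$ | constant on cells in $\mathcal Z\times\mathcal E$ |
| $\mathcal X=\mathcal W$ | $\mathcal I$ | arbitrary on the entries of $\mathcal W$ |
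| $\mathcal X\cap\mathcal W=\mathcal Z+S$, for $S=B$ and for $S=C$ | $\mathcal E$ | arbitrary on $(\mathcal Z+S+J,J)$, using $u_J$ |
| $\mathcal X\cap\mathcal W=\mathcal Z+S$, for $S=B$ and for $S=C$ | $\{S\}$ | arbitrary on $(\mathcal Z+S+J,S)$, using $t_J$ |

The second condition is the threshold condition $2|\mathcal X\cap\{B,C\}|-|\mathcal Z\setminus\mathcal X|-\frac52>0$.

Now define

$$
h(\mathcal X,A)=2\cdot\mathbf 1[B\in\mathcal X]+\mathbf 1[C\in\mathcal X]-3|\mathcal Z\setminus\mathcal X|-2\cdot\mathbf 1[A\in\mathcal Z]-4\cdot\mathbf 1[A\in\{B,C\}].
$$

We claim that $h=0$ on the entries of valid cells and $h<0$ on all other entries outside the border. There are three cases.

- If $A\in\{B,C\}$, then $h<0$.
- If $A\in\mathcal Z$, then $h\ge0$ requires $\mathcal Z+B\subseteq\mathcal X$. Either $\mathcal X=\mathcal X_J$ for some $J\in\mathcal E$ and $h=0$, or $\mathcal X=\mathcal W$.
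- If $A\in\mathcal E$, then $h\ge0$ requires either $\mathcal X=\mathcal W-J+A$ with $J\in\mathcal Z$, or $\mathcal X=\mathcal Z+J+A$. In the first case $h=0$. In the second, $h=0$ if $J\in\mathcal E$, and the entry is in the border otherwise.

Let $f$ be a continuous family supported on the entries in the statement. Let $F$ carry the values of $f$ on the valid cells and be zero on the other cells. Take $c,v^k,t^k$ from Lemma 3, extend the vectors by zero at $B,C$, and put

$$
z^k(\mathcal X,A)=v^k_A-\mathbf 1[A\in\mathcal E]\,t^k_A+\sum_{J\in\mathcal E\cap\mathcal X}t^k_J+\sum_{J\in\mathcal Z\setminus\mathcal X}t^k_J.
$$

On the entry of each valid cell $(A,J)$, we have $z^k=v^k_A+t^k_J$. Both $h$ and $z^k$ have the form $T_{\mathcal X}+U_A$, so $g=\sum_{k=1}^m\operatorname{sp}(Mh+z^k)$ is a sum of $m$ units.

Fix a sufficiently large $M$. Then $g$ is within $\varepsilon$ of $f+c$ on the entries of valid cells, and within $\varepsilon$ of $f=0$ on all other entries outside the border. Thus $f-g$ is within $\varepsilon$ of a continuous family in $V_0$. Sixteen further units reduce the total error to at most $2\varepsilon$. ∎

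### A.4 Distributing the entries among charts

Put $m_r=(r-1)\binom nr/(2n)$ and $\delta=n^{-1/7}$.

**Lemma 5.** *For all sufficiently large $n$ and all $2\le r\le2n/3$, the space of all tables on the choice sets of size $r$ costs at most $(1+O(\delta))m_r$.*

We use the Chernoff–Hoeffding bounds [2] in the following form. Let $\xi$ be hypergeometric or a sum of independent $[0,1]$-valued variables, and let $0<\eta\le1$. Then

$$
\Pr[\xi\le(1-\eta)\mu]\le e^{-\eta^2\mu/2}\ \text{ if }\mathbb E\xi\ge\mu,\qquad
\Pr[\xi\ge(1+\eta)\mu]\le e^{-\eta^2\mu/3}\ \text{ if }\mathbb E\xi\le\mu.\tag{7}
$$

*Proof of Lemma 5.* Let $Q=\lceil n^{1/3}\rceil$, so that $Q^{-1/2}\le\delta$ and $\delta^2Q\ge n^{1/21}$. Call an event *rare* if its probability is at most $\exp(-\Omega(n^{1/21}))$.

Give each item a color $\gamma_J\in\{0,\dots,Q-1\}$, using each color at most $\lceil n/Q\rceil$ times. For a set $\mathcal Y$ of $r-1$ items and a color $a$, the *request* $(\mathcal Y,a)$ consists of the entries $(\mathcal Y+A,A)$ with $A\notin\mathcal Y$ and $\gamma_A=a$. Every entry lies in exactly one request.

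**Step 1: Setting some requests aside.** Call $r$ *small* if $r\le\sqrt Q$, and *large* otherwise.

For small $r$, let $q=\lceil Q/r-r\rceil$. Set $(\mathcal Y,a)$ aside if an item of $\mathcal Y$ has color $a$, or if

$$
|\{J\in\mathcal Y:\gamma_J<a\}|\equiv a+\gamma_{\mathcal Y}\pmod r.\tag{8}
$$

For large $r$, let $q=\max\{0,\lfloor(r/(2n)-\delta)Q\rfloor\}$. Set $(\mathcal Y,a)$ aside if $(a+\gamma_{\mathcal Y})\bmod Q<q$. Call a choice set $\mathcal X$ *marked* if $\gamma_{\mathcal X}\bmod Q<q$. The entries set aside are then exactly those of the marked sets. For small $r$, no set is marked.

The other requests are *active*. In both cases $0\le q\le Q/2$, and the following hold.

- **(a)** Each $\mathcal Y$ has at most $Q-q$ active requests.
- **(b)** For each set $\mathcal Z$ of $r-2$ items and each $a$, the items $J\notin\mathcal Z$ for which $(\mathcal Z+J,a)$ is active have at most $Q-q$ different colors.

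For large $r$ these are immediate. For small $r$, vary $a$ in (a), or the color of $J$ in (b). The colors split into at most $r$ intervals on each of which the left side of (8) is constant, while the right side increases by one at each step. Thus at least $Q/r-r$ colors, and hence at least $q$ colors, satisfy (8).

**Step 2: Assigning slots.** Draw

$$
G=\left\lceil\frac{(1+\delta)(Q-q)}{2n-r-2}\binom n{r-1}\right\rceil
$$

charts independently and uniformly. Since $G\ge Q/4$, rounding changes $G$ by a factor $1+O(\delta)$.

In each chart, every column $J$ offers a *$T$-slot* to $\mathcal Y_J$. Every column $J\in\mathcal E$ also offers a *$U$-slot* to $\mathcal Y_J$ and a *set slot* to $\mathcal X_J$.

A chart offers $2n-r-2$ slots to sets of size $r-1$, and at most two to any one such set. By symmetry, a fixed $\mathcal Y$ receives at least $(1+\delta)(Q-q)$ slots in expectation. By (7), applied to half the number of slots, it is rare that $\mathcal Y$ receives fewer than $Q-q$.

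If marked sets exist, then $r$ is large and $q>0$. The expected number of set slots of a fixed $\mathcal X$ is then

$$
\frac{G(n-r)}{\binom nr}\ge(1+\delta)\frac{Q-q}{2n-r}\cdot\frac{r(n-r)}{n-r+1}\ge\frac{Qr}{2n}\ge q+\delta Q.
$$

Here we used $q\le Qr/(2n)$ and $\delta(n-r)\ge1$. By (7), it is rare that $\mathcal X$ receives fewer than $q$ set slots.

For each $\mathcal Y$ with at least $Q-q$ slots, choose a uniformly random injection from its active requests to its slots. This is possible by (a). For each marked $\mathcal X$ with at least $q$ set slots, choose one uniformly. Make all these choices independently, given the charts.

**Step 3: Bounding the load of a chart.** In each chart, form two patterns.

- If the $T$-slot of $J$ receives $(\mathcal Y_J,a)$, put $\{A\in\mathcal E:\gamma_A=a\}\times\{J\}$ in $P'$.
- If the $U$-slot of $J$ receives $(\mathcal Y_J,a)$, put $\{A\in\mathcal E:\gamma_A=a\}\times\{J\}$ in $P$.
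- If the set slot of $J$ is chosen, put $\mathcal Z\times\{J\}$ in $P$.

Both patterns are $(2Q+2)$-coarse. The row classes are $\mathcal Z$ and the color classes within $\mathcal E$. A column of either pattern is determined by at most one color and by whether its set slot is chosen. By (F1) and (F2), every entry of a request or marked set assigned to this chart lies in the border or is the entry of a valid cell of $P\cup P'$.

Let $N=(1+\delta)(n-r)/Q$ and $d=\lceil(1+\delta)N\rceil$. Both have order $n^{2/3}$. Call the chart *good* if $P$ has at most $d$ cells per row and $P'$ has at most $d$ cells per column. We show that it is rare for a given chart not to be good.

The number of items of one color in $\mathcal E$ is hypergeometric, with mean at most $(1+\delta/2)(n-r)/Q$. Outside a rare event, every color therefore occurs at most $N$ times in $\mathcal E$. Condition on any outcome of all the charts for which this holds for the given chart. Each column of $P'$ then has at most $N$ cells.

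Consider a row $A\in\mathcal E$ of color $a$. Its cells in $P$ correspond to the columns $J\in\mathcal E$ whose $U$-slots receive $(\mathcal Y_J,a)$. These events are independent, because the sets $\mathcal Y_J$ are distinct. By (b), at most $(Q-q)N$ of them have positive probability, and each has probability at most $1/(Q-q)$. The expected number of cells is thus at most $N$.

For a row $A\in\mathcal Z$, at most $qN$ of the distinct sets $\mathcal X_J$ are marked. Each marked one independently chooses its slot in this chart with probability at most $1/q$. The expected number of cells is again at most $N$. Now (7) and a union bound over the rows prove the claim.

Call an entry *missed* if it belongs to an active request or a marked set that was not assigned to a good chart. A chart has at most $3n$ slots, each carrying at most $n$ entries. The expected number of missed entries is therefore at most

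$$
\left(r\binom nr+3n^2G\right)\exp\bigl(-\Omega(n^{1/21})\bigr)=O(\delta m_r).
$$

Fix an outcome with $O(\delta m_r)$ missed entries. By Lemma 2, they cost $O(\delta m_r)$.

**Step 4: The cost of the good charts.** Since $\sqrt{Q/d}=O(n^{-1/6})$, Lemma 4 bounds the cost of the entries assigned to a good chart by $(1+O(\delta))d$. Using $(n-r)\binom n{r-1}\le r\binom nr$, the total is at most

$$
(1+O(\delta))\,Gd\le(1+O(\delta))\,\frac{1-q/Q}{1-r/(2n)}\cdot\frac r{r-1}\,m_r.\tag{9}
$$

For small $r$, we have $1-q/Q\le1-1/r+\delta$ and $r/(2n)\le\delta$. For large $r$, we have $1-q/Q\le1-r/(2n)+2\delta$ and $1/r\le\delta$. In both cases, (9) is at most $(1+O(\delta))m_r$. For large $r$, all entries have now been treated.

**Step 5: The entries set aside for small $r$.** First consider the entries $(\mathcal X,A)$ for which another item $J\in\mathcal X$ has the color of $A$. For every set $\mathcal Z$ of $r-2$ items, take one chart with this $\mathcal Z$, and let

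$$
P=\{(A,J)\in\mathcal E\times\mathcal E:\gamma_A=\gamma_J\},\qquad P'=\emptyset.
$$

In the chart with $\mathcal Z=\mathcal X-A-J$, the entry $(\mathcal X,A)$ is in the border or is the entry of a valid cell of $P$. By Lemma 4, all these entries cost

$$
\binom n{r-2}\,O(n/Q)=O(r/Q)\,m_r=O(\delta m_r).
$$

In every other entry $(\mathcal X,A)$ that was set aside, the color of $A$ occurs only once in $\mathcal X$. By (8), the number of items of smaller color equals $\gamma_{\mathcal X}\bmod r$. Each $\mathcal X$ has at most one such entry. Every table is therefore the sum of a null table and a table vanishing on all of these entries, so they require no further units. ∎

## B Proofs

*Proof of Theorem 1.* For the lower bound, fix one reference item in each choice set. A target is determined by the $D(\mathcal F_s)$ odds of the other items against the reference items, and these odds range over all positive vectors. After $m$ units are added to a fixed model, the odds are rational functions of the $2nm$ variables $e^{T^k_J},e^{U^k_J}$. If $2nm<D(\mathcal F_s)$, these functions are algebraically dependent. The attainable odds then lie in the zero set of a nonzero polynomial, which is closed and has measure zero. This proves the lower bound, also for approximation. Free biases would contribute only the $n-1$ ratios of the $e^{b_A}$ as further variables.

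For the upper bound, Lemmas 1 and 2 give $m(\mathcal F_s)\le2|\mathcal F_s|$. We may thus assume that $n$ is large and absorb the other cases into the constant. Let $c_r$ be the cost of all tables on the choice sets of size exactly $r$. We claim that all tables on $\mathcal F_s$ cost at most $\sum_{r=2}^sc_r$.

Given a continuous family and $\varepsilon>0$, treat the sizes in the order $r=s,s-1,\dots,2$. At stage $r$, approximate the current residual on the sets of size $r$ within $\varepsilon/s$, using $c_r$ units. Then subtract $M(|\mathcal X|-r)$ from the argument of each of these units. This preserves the form of a unit and its values at size $r$. For large $M$, these units contribute at most $\varepsilon/s$ in total at every larger size. Their contribution at smaller sizes becomes part of the residual, which remains a continuous family. The final error is at most $\varepsilon$, proving the claim.

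Lemma 5 gives $c_r\le(1+O(\delta))m_r$ for $r\le2n/3$, and $\sum_{r=2}^sm_r=D(\mathcal F_s)/(2n)$. If $s>2n/3$, then Lemma 2 and (7) give

$$
\sum_{2n/3<r\le s}c_r\le2\sum_{r>2n/3}\binom nr\le2^{n+1}e^{-n/54}.
$$

In that case $D(\mathcal F_s)\ge\binom n{\lfloor n/2\rfloor}\ge2^n/(n+1)$, so these sizes contribute $O(\delta D(\mathcal F_s)/n)$. Lemma 1 now gives (2). ∎

*Proof of Theorem 2.* Define a target by induction on the size of the choice set. On pairs, use the probabilities of the given model. For $|\mathcal X|\ge3$, the prescribed strengths and the target on smaller sets determine, through (3), a positive ratio $p(A|\mathcal X)/p(B|\mathcal X)$ for every edge $AB$ of the tree on $\mathcal X$. Exactly one positive distribution on $\mathcal X$ has these ratios.

Theorem 1 realizes this target. Since $\nu\ge2\binom n3$, we have $D(\mathcal F_s)=(1+O(1/n))\nu$, which gives the upper bound. The $\nu$ strengths are rational functions of the $2nm$ exponentiated new weights, so the lower bound follows from algebraic dependence as in Theorem 1. ∎

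*Proof of Theorem 3.* Write $\rho=\rho(\mathcal F)$. The choice probabilities on subsets of $\mathcal J$ involve only $2|\mathcal J|$ weights of each unit. The counting argument of Theorem 1 therefore gives $m(\mathcal F)\ge\rho/2$.

For the upper bound, every nonempty $\mathcal J\subseteq\mathcal I$ satisfies

$$
\sum_{J\in\mathcal J}\ \sum_{\mathcal X\in\mathcal F:\,J\in\mathcal X\subseteq\mathcal J}(|\mathcal X|-1)\le s\rho|\mathcal J|.
$$

Some $J\in\mathcal J$ thus has inner sum at most $s\rho$. Starting from $\mathcal J=\mathcal I$, place such an item last, remove it, and repeat. In the resulting order, let $\mathcal F^J$ be the family of sets in $\mathcal F$ whose last item is $J$. Then $D(\mathcal F^J)\le s\rho$ for every $J$.

Let $L=\lceil2^{s+2}(s\rho+4\ln(2n))\rceil$. For $k=1,\dots,L$, draw independent uniformly random subsets $\mathcal S_k,\mathcal H_k$ of $\mathcal I$, and put

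$$
g_k(\mathcal X,A)=\mathbf 1[\mathcal X\subseteq\mathcal S_k]\,\mathbf 1[A\in\mathcal H_k].
$$

Fix $J$ and condition on $g_1,\dots,g_{k-1}$. Suppose that their restrictions to $\mathcal F^J$, together with the null tables, do not span all tables on $\mathcal F^J$. Choose a nonzero table $\phi$ on $\mathcal F^J$ orthogonal to their span.

The inner product $\langle\phi,g_k\rangle$ is a multilinear polynomial of degree at most $s+1$ in the $2n$ fair bits defining $\mathcal S_k,\mathcal H_k$. It is nonzero, because distinct entries give distinct monomials. Choose a monomial of highest degree and fix all variables outside it arbitrarily. The remaining polynomial is still nonzero, so it is nonzero on at least one of its at most $2^{s+1}$ inputs. Hence $g_k$ enlarges the span with conditional probability at least $2^{-s-1}$.

At most $s\rho$ enlargements are needed. Put $\mu=2^{-s-1}L\ge2s\rho+8\ln(2n)$. Comparison with a binomial variable and (7) bound the probability of failure for $J$ by $e^{-\mu/8}\le1/(2n)$. We can therefore fix $g_1,\dots,g_L$ that succeed for every $J$.

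The table $\mathbf 1[J\in\mathcal X]\,g_k(\mathcal X,A)$ equals $g_k$ on $\mathcal F^J$ and vanishes on $\mathcal F^{J'}$ whenever $J'$ precedes $J$. By induction along the order, these tables and the null tables span all tables on $\mathcal F$. For each $k$, the span of these tables over all $J$ consists of the tables $g_k(\mathcal X,A)\,t_{\mathcal X}$, and it costs at most two by Lemma 2. Lemma 1 gives $m(\mathcal F)\le2L$, which is at most the stated bound. ∎
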